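\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemmaA}{Lemma A}
\newtheorem*{lemmaB}{Lemma B}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\hF}{\widehat{F}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}
{\LARGE\bf The cost of nonparametric estimates of low bias}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Let $T(F)$ be a functional of one distribution with bounded von Mises
derivatives up to order $8p$. Withers and Nadarajah gave an estimate of $T(F)$ with bias
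$O(n^{-p})$. They put its cost at order $n$, against order $n^p$ for resampling. We find the
worst case cost, for fixed $p$, when $T$ is known only through queries for its values and
derivatives. A deterministic procedure needs order $n^{p-1}$ queries to reproduce their
estimate to within $O(n^{-p})$ on every sample. A randomized procedure needs order
$n^{\lfloor 2p/3\rfloor}$ queries to reproduce it, or the iterated bootstrap, with root mean
square error $O(n^{-p})$. There is a similar barrier for {\it all} estimates whose bias is
$O(n^{-p})$ and whose second moment is bounded, uniformly in $F$: for integers $3\le r<p$,
bringing the variance within $O(n^{-r})$ of its lower bound takes order
$n^{\lfloor r/3\rfloor}$ queries. Each of these orders is attained by evaluating $T$ at
reweighted samples. The lower bounds allow adaptive queries, though the last two then lose a
factor $\log n$ when 3 divides $p$ or $r$, respectively. We also show that, for unbiased
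estimation of quadratic functionals from values of $T$, the grouped jackknife is minimax to
within one evaluation.

\noindent
{\bf AMS Subject Classifications:}~~Primary 62G05; Secondary 62G09, 68Q17.

\noindent
{\bf Keywords and Phrases:}~~Bhattacharyya bound; Bias reduction; Higher order efficiency;
Iterated bootstrap; Jackknife; Query complexity; von Mises derivatives.

\section{Introduction and summary}

Let $X_1,\ldots,X_n$ be a random sample from a distribution $F$ on $R^d$, with empirical
distribution $\hF$, and let $T(F)$ be a smooth real functional. The bias of $T(\hF)$ is
usually of order $n^{-1}$. It can be brought down to $O(n^{-p})$ by the jackknife of
Quenouille (1956) and Schucany {\it et al.} (1971), or by the iterated bootstrap of Hall and
Martin (1988). Withers and Nadarajah (2008, 2010) do the same analytically, with an estimate
\begin{equation}
T_{np}(\hF)=\sum_{i=0}^{p-1}n^{-i}T_i(\hF)
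\label{1.1}
\end{equation}
built from von Mises derivatives. Their main argument for (\ref{1.1}) is its cost, which they
give as $O(n)$ calculations, against $O(n^p)$ for resampling. The count $O(n)$ is right for a
function of a fixed number of moments. For general $T$, however, $T_i(\hF)$ contains an
$i$-fold sum over the sample. We ask what such an estimate costs when it may be computed by
any method, and what is lost by paying less.

Low bias alone is cheap. One can combine a few plug-in estimates of different sample sizes, as
in Jiao and Han (2020) and Chassagneux {\it et al.} (2022), or split the sample, as in
Koltchinskii and Li (2023). Corrections that average over all subsets of a given size are
studied by Robins {\it et al.} (2008), Zhou {\it et al.} (2021) and Chang and Kuchibhotla
(2026). The last paper and Chen {\it et al.} (2025) speed them up for kernels with a product
structure. Sch\"afer (2024) relates the iterated bootstrap to M\"obius inversion. For $p=2$,
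the schemes of Davison {\it et al.} (1986) and Efron (1990) reduce the simulation error from
$m$ resamples to order $n^{-1}m^{-1/2}$. As regards cost, these results concern particular
methods. We know of no earlier lower bound on the cost of (\ref{1.1}), or of matching its
variance, that covers all methods.

We treat one sample, fixed $p$, and functionals whose derivatives up to order $8p$ are bounded
by one. Cost is the number of {\it queries} made to $T$, in the worst case over this class.
Section 2 gives the definitions. Our upper bounds use only values of $T$ at reweighted
samples. Our lower bounds also allow any von Mises derivative, or a whole influence function,
at any distribution to be had for one query.

Section 3 puts (\ref{1.1}) in closed form, up to $O(n^{-p})$, and shows that its variance is
$V+O(n^{-p})$, where
\begin{equation}
V=\sum_{k=1}^{2p-1}\frac{\tau_k^2}{k!\,(n)_k},\qquad
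\tau_k^2=\int T_F(x_1,\ldots,x_k)^2\,dF^k,
\label{1.2}
\end{equation}
and $(n)_k=n(n-1)\cdots(n-k+1)$. Say that an estimate is {\it of order $p$} if its bias is
$O(n^{-p})$ and its second moment is bounded, uniformly in $F$. We show that the variance of
any such estimate is $V$ plus its mean square distance from (\ref{1.1}), up to
$O(n^{-p+\delta})$ for every $\delta>0$. So an estimate of low bias can have nearly the least
variance only by nearly computing (\ref{1.1}).

Sections 4 and 5 contain the main result. Fix $j\ge1$, $p>3j$ and a nonatomic $F$. Let $e(m)$
be the least worst case excess of the variance over $V$ among procedures of order $p$ that make
$m$ queries. Then, for large $n$,
\begin{equation}
\frac{c}{n^{2j}\,m\log 2m}\le e(m)\le\frac{C}{n^{2j}\,m}
\qquad\mbox{when}\quad Cn^{j-1}\le m\le cn^j.
\label{1.3}
\end{equation}
The logarithm can be removed if the queries do not depend on earlier answers, as is the case
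for the jackknife, the bootstrap and (\ref{1.1}). So the excess falls like $1/m$, and drops by
a further factor $n^{-2}$ each time $m$ passes a power of $n$. The same bounds give the
following costs.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Requirement & Order of cost\\
\hline
(\ref{1.1}) to within $O(n^{-p})$ on every sample, deterministically & $n^{p-1}$\\
(\ref{1.1}) with root mean square error $O(n^{-p})$ & $n^{\lfloor 2p/3\rfloor}$\\
order $p$ and variance $V+O(n^{-r})$, where $3\le r<p$ & $n^{\lfloor r/3\rfloor}$\\
\hline
\end{tabular}
\end{center}
The bounds match up to constants, with one exception. For adaptive procedures our lower bound
is smaller by a factor $\log n$ in the second line if 3 divides $p$, and in the third if 3
divides $r$. In particular, for $p\ge3$ no method computes (\ref{1.1}) to its own accuracy with
$O(n)$ queries over the whole class.

The exponent $2p/3$ arises as follows. A $j$-fold sum enters (\ref{1.1}) with weight at most
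of order $n^{-j}$. One can add up all its $n^j$ terms, or sample $n^{2(p-j)}$ of them. The
cheaper choice costs most when $j$ is near $2p/3$. The lower bounds show that no resampling
design or use of derivatives improves on this exponent.

Section 6 gives an exact finite sample bound for quadratic functionals and compares it with
the grouped jackknife. Section 7 gives examples, including the iterated bootstrap. Appendices A
and B prove two lemmas used in Section 3.

\section{Functional derivatives, queries and notation}

Let $\delta_x$ be the unit mass at $x$. A {\it direction} is a difference of two distributions
on $R^d$. We use the centered derivatives of Withers (1983). Call $T$ {\it $s$ times
differentiable} if there are functions $T_G(x_1,\ldots,x_k)$, $1\le k\le s$, with the following
properties. They are bounded, measurable in $(G,x_1,\ldots,x_k)$ and symmetric in the $x_i$,
and $\int T_G(x_1,\ldots,x_k)\,dG(x_1)=0$. On the convex hull of any finitely many
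distributions, $T$ is $s$ times continuously differentiable, and its $k$th derivative at $G$ in
directions $\nu_1,\ldots,\nu_k$ is
\[
T_G[\nu_1,\ldots,\nu_k]=\int T_G(x_1,\ldots,x_k)\,d\nu_1(x_1)\cdots d\nu_k(x_k).
\]
For $k=0$ both symbols mean $T(G)$. Note that
$T_G(x_1,\ldots,x_k)=T_G[\delta_{x_1}-G,\ldots,\delta_{x_k}-G]$. Let $\|T\|_s$ be the supremum
of $|T_G(x_1,\ldots,x_k)|$ over $G$, the $x_i$ and $0\le k\le s$. We fix $p\ge2$ and set
\[
\cT=\{T:\ \|T\|_{8p}\le1\}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They
depend only on $p$ and on the constants $B$ and $\delta$ where these appear. Except in Section
6, $n$ is assumed to exceed such a constant.

A {\it polynomial of degree $q$} is a functional $P(G)=\int f\,dG^q$ with a bounded symmetric
kernel $f$. This includes polynomials of lower degree. Its derivatives are
$(q)_k\int f\,d\nu_1\cdots d\nu_k\,dG^{q-k}$, so
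\begin{equation}
\|P\|_s\le q!\,2^q\sup|f|\quad\mbox{for all } s.
\label{2.1}
\end{equation}
Its {\it $U$-statistic} is the average of $f(X_{i_1},\ldots,X_{i_q})$ over distinct indices. By
Halmos (1946), this is the only symmetric statistic that is unbiased for $P(G)$ under every
$G$.

Let $\pi$ be a partition of $\{1,\ldots,k\}$ with block sizes $k_1,\ldots,k_l$. Write
$T_G(\pi;y_1,\ldots,y_l)$ for the $k$th derivative with $y_u$ repeated $k_u$ times, and set
\[
T^\pi(G)=\int T_G(\pi;y_1,\ldots,y_l)\,dG^l.
\]
Withers and Nadarajah (2010) write this as $T(1^{k_1}\cdots1^{k_l})$. By the product rule and
differentiation under the integral, the $u$th derivative of $T^\pi$ at $G$ is linear in the
derivatives of $T$ at $G$ of order at most $k+u$. For $s\le 8p$ the same rules give
\begin{equation}
\|T^\pi\|_{s-k}\le C\|T\|_{s},\qquad \|T^2\|_s\le C\|T\|_s^2.
\label{2.2}
\end{equation}

We shall need one-sided difference formulas. Given $q\ge1$ and $0\le k\le q$, let
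$\alpha_{k0},\ldots,\alpha_{kq}$ solve the Vandermonde system
$\sum_a\alpha_{ka}a^u=k!\,I(u=k)$, $0\le u\le q$. Suppose that $\phi$ has continuous partial
derivatives of order $q+1$ on $[0,qh]^l$, bounded by $M$. If $k=k_1+\cdots+k_l\le q$, then
\begin{equation}
\Big|h^{-k}\!\!\sum_{a\in\{0,\ldots,q\}^l}\!\!\alpha_{k_1a_1}\cdots\alpha_{k_la_l}\,\phi(ha)
-\partial_1^{k_1}\cdots\partial_l^{k_l}\phi(0)\Big|\le C_{q,l}\,Mh^{q+1-k},
\label{2.3}
\end{equation}
because the formula is exact for the Taylor polynomial of $\phi$ of degree $q$.

An {\it evaluation} names a distribution $G$ and returns $T(G)$. More generally, a {\it query}
names $G$, an integer $0\le k<8p$ and directions $\nu_1,\ldots,\nu_k$. It returns the number
$T_G[\nu_1,\ldots,\nu_k]$ and the whole function
\[
x\mapsto T_G[\nu_1,\ldots,\nu_k,\delta_x-G].
\]
A {\it procedure with budget} $m\ge1$ is a measurable rule that sees the sample and some
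independent random numbers, makes at most $m$ queries, and returns a number $A$. It learns
about $T$ only from the answers, and all other calculation is free. We take it to be defined
for all possible answers. It is {\it nonadaptive} if the queries do not depend on earlier
answers, and {\it deterministic} if it uses no random numbers. We write $E^*$ and $\var^*$ for
the mean and variance given the sample.

\section{A closed form and a bound for the variance}

Put $q=2p-1$. For a distribution $H$ define
\[
\Lambda(T,H)=\sum_{k=0}^{q}\frac{1}{k!\,(n)_k}\sum_{i_1,\ldots,i_k\ {\rm distinct}}
T_H(X_{i_1},\ldots,X_{i_k}),
\]
and set
\[
\hT=\Lambda(T,\hF),\qquad U=\Lambda(T,F).
\]
Of these only $\hT$ is a statistic. For a function of a mean in Hilbert space it is the
estimate of Zhou {\it et al.} (2021). The terms of $U$ with $k\ge1$ are uncorrelated degenerate
$U$-statistics. So $U$ has mean $T(F)$ and variance $V$ of (\ref{1.2}).

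\begin{lemma}\label{L3.1}
If $P$ is a polynomial of degree $q$, then $\Lambda(P,H)$ is its $U$-statistic for every $H$.
\end{lemma}

\begin{proof}
Write $\delta_{x_i}=H+(\delta_{x_i}-H)$ in each argument of the kernel $f$. This gives
\[
f(x_1,\ldots,x_q)=\sum_{J\subset\{1,\ldots,q\}}P_H(x_i,\ i\in J)/(q)_{|J|}.
\]
Now average over distinct sample indices and use $\binom qk/(q)_k=1/k!$.
\end{proof}

By M\"obius inversion on partitions, a sum over distinct indices is a combination of
unrestricted sums in which the indices in each block of $\pi$ are set equal. The coefficient of
$\pi$ is $(-1)^{k-l}\prod_u(k_u-1)!$. At $H=\hF$ the centering removes every $\pi$ with a block
of size one. So
\begin{equation}
\hT=T(\hF)+\sum_\pi c_\pi T^\pi(\hF),\qquad
c_\pi=\frac{(-1)^{k-l}\,n^l\prod_u(k_u-1)!}{k!\,(n)_k},
\label{3.1}
\end{equation}
summed over $2\le k\le q$ and over partitions of $\{1,\ldots,k\}$ with all $k_u\ge2$. Since
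$k\ge 2l$, we have $l\le p-1$ and
\begin{equation}
|c_\pi|\le Cn^{l-k}\le Cn^{-k/2}\le Cn^{-l}.
\label{3.2}
\end{equation}

\begin{theorem}\label{T3.1}
Let $T\in\cT$. For every $F$ we have $E_F(\hT-U)^2\le Cn^{-2p}$, and hence
\[
|E_F\hT-T(F)|\le Cn^{-p},\qquad |\var_F\hT-V|\le Cn^{-p}.
\]
Also $|\hT-T_{np}(\hF)|\le Cn^{-p}$ for every sample.
\end{theorem}

\begin{proof}
Let $P$ be the Taylor polynomial of $T$ at $F$ of degree $q$, and let $R=T-P$. Then
$\|R\|_{8p}\le C$. By Lemma \ref{L3.1}, $U=\Lambda(P,F)=\Lambda(P,\hF)$, so
\[
\hT-U=R(\hF)+\sum_\pi c_\pi R^\pi(\hF).
\]
The derivatives of $R^\pi$ of order less than $2p-k$ vanish at $F$. So do those of
$(R^\pi)^2$ of order less than $4p-2k$. By (\ref{2.2}) and Lemma A of Appendix A,
$E_FR^\pi(\hF)^2\le Cn^{k-2p}$. The same holds for $R$ with $k=0$. With (\ref{3.2}) this proves
the first bound, and the next two follow.

The $T_i$ of (\ref{1.1}) are defined by $T_0=T$ and $T_i=-\sum_{u=1}^i{\cal C}_u(T_{i-u})$.
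Here ${\cal C}_u(S)$ is the coefficient of $n^{-u}$ in the expansion of $E_FS(\hF)$. If
$\|S\|_{4p}$ is finite, that expansion holds with remainder $O(n^{-p})$. To see this, apply
Lemma A to $S$ minus its Taylor polynomial of degree $q$, and note that the mean of the Taylor
polynomial at $\hF$ is a polynomial in $1/n$.

Now expand the $c_\pi$ in powers of $1/n$. This gives
$\hT=\sum_{i<p}n^{-i}\widetilde T_i(\hF)+O(n^{-p})$ uniformly, where $\widetilde T_0=T$ and each
other $\widetilde T_i$ is a fixed combination of the $T^\pi$. Since the bias is $O(n^{-p})$ at
every $F$, the $\widetilde T_i$ satisfy the same recursion as the $T_i$. So they are equal.
\end{proof}

Call an estimate $A$, possibly randomized, {\it of order $p$} with constant $B$ if
\begin{equation}
|E_GA-T(G)|\le Bn^{-p}\quad\mbox{and}\quad E_GA^2\le B\quad\mbox{for all } G.
\label{3.3}
\end{equation}
A procedure is of order $p$ if (\ref{3.3}) holds for all $T\in\cT$.

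\begin{theorem}\label{T3.2}
Let $T\in\cT$ and let $A$ satisfy (\ref{3.3}). For every $F$ and $\delta>0$,
\[
\big|\var_FA-V-E_F(A-\hT)^2\big|\le Cn^{-p+\delta}.
\]
\end{theorem}

\begin{proof}
Put $D=A-\hT$. For all $G$ we have $|E_GD|\le Cn^{-p}$ and $E_GD^2\le C$. By Theorem
\ref{T3.1},
\[
\var_FA=V+E_FD^2+2\cov_F(D,U)+O(n^{-p}).
\]
Let $\overline D$ be the average of $D$ over the random numbers and over permutations of the
sample. Since $U$ is symmetric and the derivatives are centered,
\[
\cov_F(D,U)=\sum_{k=1}^q\frac1{k!}\int\overline D_k(x_1,\ldots,x_k)\,T_F(x_1,\ldots,x_k)\,dF^k,
\]
where $\overline D_k=\int\overline D\,d(\delta_{x_1}-F)\cdots d(\delta_{x_k}-F)\,dF^{n-k}$.
Lemma B of Appendix B gives $|\overline D_k|\le Cn^{-p+\delta}$.
\end{proof}

\begin{note}
The quantity $V$ is a nonparametric Bhattacharyya bound; see Robins {\it et al.} (2008) for
unbiased estimates. Its terms of order $n^{-1}$ and $n^{-2}$ appear in Section 6 of Withers and
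Nadarajah (2010) as the variance of (\ref{1.1}). Those authors also remark that two estimates of
bias $O(n^{-p})$ differ by $O_p(n^{-p})$. This needs a further condition, as the means of two
halves of a sample show. Theorem \ref{T3.2} gives a relation that holds for all estimates
satisfying (\ref{3.3}).
\end{note}

\section{Estimates using $m$ evaluations}

Here, we compute the short sums in (\ref{3.1}) in full and sample the long ones, as one does
for the incomplete $U$-statistics of Blom (1976). Derivatives are replaced by differences.

\begin{theorem}\label{T4.1}
Let $1\le j\le p$ and $m\ge Cn^{j-1}$. There is a nonadaptive procedure that makes at most $m$
evaluations, all at reweightings of the sample, such that for every $T\in\cT$ and every sample,
\[
|A|\le C,\qquad |E^*A-\hT|\le Cn^{-p},\qquad \var^*A\le Cn^{-2j}/m.
\]
It is of order $p$, and $\var_FA\le V+Cn^{-2j}/m+Cn^{-p}$ for all $F$. If $j=p$ it is
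deterministic.
\end{theorem}

\begin{proof}
Take $\pi$ in (\ref{3.1}) and sample values $y=(y_1,\ldots,y_l)$. Let $\Delta_\pi(y)$ be the
difference quotient in (\ref{2.3}) with $q=2p-1$, $h=n^{-1/2}$ and
\[
\phi(t)=T\Big(\hF+\sum_{u=1}^lt_u(\delta_{y_u}-\hF)\Big).
\]
It takes $(2p)^l$ evaluations, and these are at probability distributions once $lqh\le1$. By
(\ref{2.3}),
\begin{equation}
|\Delta_\pi(y)-T_{\hF}(\pi;y)|\le Cn^{k/2-p}.
\label{4.1}
\end{equation}
In particular $|\Delta_\pi|\le C$.

Put $C_0=1+\sum_\pi(2p)^l$ and $m'=\lfloor m/C_0\rfloor$, and suppose $m\ge C_0n^{j-1}$. If
$l<j$, let $\overline\Delta_\pi$ be the average of $\Delta_\pi$ over all $n^l$ tuples of sample
values. If $l\ge j$, let it be the average over $m'$ tuples drawn independently from $\hF^l$.
Set
\[
A=T(\hF)+\sum_\pi c_\pi\overline\Delta_\pi.
\]
This takes at most $C_0m'\le m$ evaluations, and $|A|\le C$. The bound on $E^*A-\hT$ follows
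from (\ref{3.1}), (\ref{3.2}) and (\ref{4.1}). Only the terms with $l\ge j$ are random. Each has
variance at most $Cc_\pi^2/m'\le Cn^{-2j}/m$, and there are none if $j=p$. The remaining claims
follow from Theorem \ref{T3.1} and $\var_FA=\var_FE^*A+E_F\var^*A$.
\end{proof}

\begin{note}
Since $|c_\pi|h^{-k}\le C$, the absolute values of the coefficients of the evaluations in $A$
have a bounded sum. So errors of size $\eta$ in the evaluations change $A$ by at most $C\eta$.
Apart from the evaluations, the procedure takes $O(m)$ operations.
\end{note}

\section{Lower bounds for the cost}

We construct functionals for which $\hT$ is a linear function of a large unknown matrix, while
one query reveals only a bounded number of matrix-vector products. The problem then resembles
that of estimating a trace, for which see Wimmer {\it et al.} (2014).

We use a standard fact about adaptive observations; see Traub {\it et al.} (1988, Chapter 6).
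Suppose that linear functions of a Gaussian vector are observed in turn, each chosen in the
light of the earlier values. Then the conditional law of the vector is the same as if those
functions had been fixed in advance. This follows by conditioning on one value at a time.

For matrices, $\langle Z,M\rangle=\tr Z'M$ and $\|M\|^2=\langle M,M\rangle$.

\begin{theorem}\label{T5.1}
Let $1\le j<p$ and let $F$ be nonatomic. Consider any procedure with budget $m\le cn^j$.
\begin{enumerate}
\item[(i)] For some $T\in\cT$,
\[
{\Pr}_F\big\{|A-\hT|\ge c\,n^{-j}(m\log2m)^{-1/2}\big\}\ge1/3.
\]
\item[(ii)] If the procedure is nonadaptive, then $E_F(A-\hT)^2\ge c\,n^{-2j}/m$ for some
$T\in\cT$.
\item[(iii)] If it is deterministic, then for every sample of $n$ distinct points there is
$T\in\cT$ with $|A-\hT|\ge c\,n^{-j}$.
\end{enumerate}
In each case $T$ can be taken to be a polynomial of degree $2j$.
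\end{theorem}

\begin{proof}
{\it The functionals.} Put $L=2\,(2j)!$. Let $K$ be the least integer with $K\ge4$ and
$(K/2)^j\ge2Lm$. Then $K^j\le Cm$, so $K\le n/(128j^2)$ if $c$ is small enough. Partition $R^d$
into cells $\Omega_{ta}$, $1\le t\le j$, $1\le a\le K$, of equal probability under $F$.

For signed measures $\nu_1,\ldots,\nu_j$, let $\mu(\nu_1,\ldots,\nu_j)$ be the vector with
entries $\prod_t\nu_t(\Omega_{ta_t})$, indexed by $a\in\{1,\ldots,K\}^j$. For a
$K^j\times K^j$ matrix $Z$ define
\[
T^Z(G)=\mu(G,\ldots,G)'\,Z\,\mu(G,\ldots,G).
\]
This is a polynomial of degree $2j$ with a kernel bounded by $\max|Z_{ab}|$. By (\ref{2.1}),
\begin{equation}
T^Z\in\cT\quad\mbox{if}\quad\max|Z_{ab}|\le1/\Gamma,\qquad\mbox{where }\Gamma=(2j)!\,4^j.
\label{5.1}
\end{equation}

{\it The target.} Since $2j\le 2p-1$, Lemma \ref{L3.1} shows that $\hT$ is the $U$-statistic of
$T^Z$. Let $N_t$ be the vector of sample counts in $\Omega_{t1},\ldots,\Omega_{tK}$. The number
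of ordered pairs of distinct sample indices falling in $\Omega_{ta}\times\Omega_{tb}$ is the
$(a,b)$ entry of $M_t=N_tN_t'-\diag N_t$. Cells with different $t$ are disjoint, so
\begin{equation}
\hT=\langle Z,M\rangle,\qquad M=M_1\otimes\cdots\otimes M_j/(n)_{2j}.
\label{5.2}
\end{equation}

Each count has mean $\lambda=n/(jK)\ge128j$. By Chebyshev's inequality it is below $\lambda/2$
with probability at most $4/\lambda$. Call the sample {\it good} if at most $K/4$ of the $jK$
counts are below $\lambda/2$. By Markov's inequality the sample is good with probability at
least $1-16j/\lambda\ge7/8$.

For a good sample, consider the vectors $v$ that are orthogonal to $N_t$ and vanish on the cells
with counts below $\lambda/2$. They form a space of dimension at least $3K/4-1\ge K/2$, on
which $-v'M_tv\ge\lambda|v|^2/2$. So $M_t$ has at least $K/2$ singular values that are at least
$\lambda/2$. By (\ref{5.2}), $M$ has at least $2Lm$ singular values that are at least
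\[
\sigma=(\lambda/2)^jn^{-2j}=(2jKn)^{-j}\ge c\,n^{-j}/m.
\]

{\it The queries.} The derivative $T^Z_G[\nu_1,\ldots,\nu_k]$ is a sum of $(2j)_k$ terms $u'Zv$,
one for each way of putting the directions in place of $k$ of the $2j$ copies of $G$. Likewise
$T^Z_G[\nu_1,\ldots,\nu_k,\delta_x-G]$ is a sum of $(2j)_{k+1}$ such terms. In each of these,
only one of $u$ and $v$ depends on $x$. So the whole answer to a query is determined by at most
$L$ products of the form $Zv$ or $Z'u$, with vectors fixed by the query. We may give these
products to the procedure.

When it stops, let $\Pi_1$ and $\Pi_2$ be the projections on the orthogonal complements of all
the $u$'s and of all the $v$'s used in these products. Put $W=\Pi_1M\Pi_2$. The matrix
$M-W=(I-\Pi_1)M+\Pi_1M(I-\Pi_2)$ has rank at most $Lm$. By Weyl's inequality, for a good sample
$W$ has at least $Lm$ singular values that are at least $\sigma$. Writing $\|W\|_*$ for the sum
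of the singular values, we obtain
\begin{equation}
\|W\|^2\ge c\,n^{-2j}/m,\qquad \|W\|_*\ge c\,n^{-j}.
\label{5.3}
\end{equation}

{\it Proof of (i).} Let the entries of $Z$ be independent ${\cal N}(0,\epsilon^2)$ with
$\epsilon^{-2}=2\Gamma^2\log(16K^{2j})\le C\log2m$. By (\ref{5.1}) and the union bound,
$T^Z\in\cT$ with probability at least $7/8$. Condition on the sample, the random numbers and the
products revealed. This fixes $A$. The part of $Z$ not observed is $\Pi_1Z\Pi_2$, so
$\langle Z,M\rangle$ is normal with variance $\epsilon^2\|W\|^2$. It therefore differs from $A$
by at least $\epsilon\|W\|/2$ with conditional probability greater than $0.6$.

By (\ref{5.3}), the probability that $T^Z\in\cT$ and the event in (i) occurs is at least
$0.6\times7/8-1/8=0.4$. So some fixed $Z$ has the required property.

{\it Proof of (ii).} Let $Z=Y/\Gamma$, where the entries of $Y$ are independent with density
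$15(1-y^2)^2/16$ on $[-1,1]$. Then $T^Z\in\cT$. Condition on a good sample and the random
numbers. This fixes $W$, since the procedure is nonadaptive. We may assume that $A$ has a finite
conditional second moment. The score
\[
S=\sum_{a,b}W_{ab}\,\frac{4Y_{ab}}{1-Y_{ab}^2}
\]
has mean zero and variance $10\|W\|^2$. Moving $Y$ in the direction $W$ changes no answer, and
so does not change $A$. Integrating by parts along these lines gives
\[
E\{(\langle Z,M\rangle-A)S\}=\langle W,M\rangle/\Gamma=\|W\|^2/\Gamma.
\]
By the Cauchy--Schwarz inequality, $E(\langle Z,M\rangle-A)^2\ge\|W\|^2/(10\Gamma^2)$. Now use
(\ref{5.3}), average over the sample and the random numbers, and choose a fixed $Z$.

{\it Proof of (iii).} Here choose the cells so that each contains at least
$\lfloor\lambda\rfloor$ of the given points. The sample is then good. Run the procedure with
$Z=0$, and let $W=\sum\sigma_iu_iv_i'$, with all $\sigma_i>0$, be a singular value decomposition
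of the resulting $W$. The matrices $Z=\pm\Gamma^{-1}\sum u_iv_i'$ have operator norm $1/\Gamma$,
so they satisfy (\ref{5.1}). They also satisfy $Z=\Pi_1Z\Pi_2$, so both give zero answers and
the same $A$. But $\hT=\pm\|W\|_*/\Gamma$, and (\ref{5.3}) completes the proof.
\end{proof}

We can now prove (\ref{1.3}). Fix $B$ in (\ref{3.3}) large enough to admit the procedures of
Theorem \ref{T4.1}. Set
\[
e(m)=\inf\ \sup_{T\in\cT}\ (\var_FA-V),
\]
where the infimum is over procedures of order $p$ with budget $m$.

\begin{theorem}\label{T5.2}
Let $j\ge1$, $p>3j$ and let $F$ be nonatomic. If $Cn^{j-1}\le m\le cn^j$, then
\[
\frac{c}{n^{2j}\,m\log2m}\le e(m)\le\frac{C}{n^{2j}\,m}.
\]
If the infimum is restricted to nonadaptive procedures, both bounds hold without the
logarithm.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{T4.1}, since $n^{-p}\le n^{-2j}/m$. For the lower bounds combine
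Theorem \ref{T5.1}(i) or (ii) with Theorem \ref{T3.2} at $\delta=1/2$. The error there is
$O(n^{-3j-1/2})$, which is negligible beside $n^{-2j}/(m\log2m)\ge n^{-3j}/(C\log n)$.
\end{proof}

\begin{theorem}\label{T5.3}
Consider the following requirements on a procedure, each to hold for all $T\in\cT$.
\begin{enumerate}
\item[(a)] It is deterministic, and $|A-T_{np}(\hF)|\le Bn^{-p}$ for every sample.
\item[(b)] $E_F\{A-T_{np}(\hF)\}^2\le Bn^{-2p}$.
\item[(c)] It is of order $p$, and $\var_FA\le V+Bn^{-r}$. Here $r$ is an integer with
$3\le r<p$.
\end{enumerate}
Let $\kappa$ be $p-1$, $\lfloor2p/3\rfloor$ and $\lfloor r/3\rfloor$, respectively. If $B$ is
large enough, each requirement is met for all $F$ by a nonadaptive procedure with $Cn^\kappa$
evaluations.

Conversely, let $B$ be arbitrary and let $F$ be any one nonatomic distribution. A procedure that
meets the requirement has budget at least $cn^\kappa$, with one exception: for adaptive
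procedures the bound is $cn^\kappa/\log n$ in (b) if $3$ divides $p$, and in (c) if $3$ divides
$r$.
\end{theorem}

\begin{proof}
By Theorem \ref{T3.1} we may replace $T_{np}(\hF)$ by $\hT$, changing $B$. Case (a) is then
Theorem \ref{T4.1} with $j=p$ and Theorem \ref{T5.1}(iii) with $j=p-1$.

In case (b) put $r=2p$. In both (b) and (c) we then have $1\le\kappa<p$ and
$3\kappa\le r\le3\kappa+2$. Apply Theorem \ref{T4.1} with $j=\kappa+1$ and $m$ of order
$n^\kappa$. Then $n^{-2j}/m\le Cn^{-3\kappa-2}\le Cn^{-r}$, so the requirement is met.

Conversely, either requirement implies $E_F(A-\hT)^2\le Cn^{-r}$ for all $T\in\cT$. In case (c)
this uses Theorem \ref{T3.2} with $\delta=1$. Suppose that $m\le cn^\kappa$. Theorem
\ref{T5.1}(i) with $j=\kappa$ gives $m\log n\ge cn^{r-2\kappa}$. If $r>3\kappa$ this is
impossible for large $n$. If $r=3\kappa$ it is the stated bound, and Theorem \ref{T5.1}(ii)
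removes the logarithm for nonadaptive procedures.
\end{proof}

\begin{note}
The lower bounds come from polynomials, so assuming more derivatives does not reduce the cost.
By Theorem \ref{T5.1}(i), the bound for adaptive procedures in (b) also holds if one asks only
that $|A-T_{np}(\hF)|\le Bn^{-p}$ with probability greater than $2/3$. We do not know whether
adaptive procedures can really gain a logarithmic factor.
\end{note}

\section{An exact bound for quadratic functionals}

In this section $T$ is any polynomial of degree two, with kernel $f$, and $n\ge2$ is fixed. Its
$U$-statistic $U$ has variance $\tau_1^2/n+\tau_2^2/\{2n(n-1)\}$.

Split the sample into $g\ge2$ groups of equal size, and let $\hF_{(u)}$ be the empirical
distribution with group $u$ left out. The grouped jackknife
\[
J=g\,T(\hF)-\frac{g-1}{g}\sum_{u=1}^gT(\hF_{(u)})
\]
takes $g+1$ evaluations. On expanding, $J$ is seen to be the average of $f$ over the
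$n^2(g-1)/(2g)$ pairs of observations from different groups. So it is unbiased, and
\[
\var_FJ=\frac{\tau_1^2}{n}+\frac{g}{g-1}\,\frac{\tau_2^2}{2n^2}.
\]
We show that no unbiased procedure with $g$ evaluations can guarantee a smaller factor than
$g/(g-1)$, even if it is randomized, adaptive and nonlinear.

\begin{theorem}\label{T6.1}
Let $2\le m\le n$ and let $F$ be nonatomic. Suppose that a procedure makes at most $m$
evaluations and no other queries. Suppose that for every polynomial $T$ of degree two it is
unbiased under every distribution, and
\[
\var_FA\le\frac{\tau_1^2}{n}+\gamma\,\frac{\tau_2^2}{2n^2}.
\]
Then $\gamma\ge m/(m-1)$. This value is attained if $m\ge3$ and $m$ divides $n$.
\end{theorem}

\begin{proof}
The average of $A$ over the random numbers and permutations is symmetric and unbiased, so it
equals $U$. Hence $\var_FA=\var_FU+E_F(A-U)^2$, and
\begin{equation}
0\le E_F(A-U)^2\le\Big(\gamma-\frac n{n-1}\Big)\frac{\tau_2^2}{2n^2}.
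\label{6.1}
\end{equation}

Take $K\ge n$ cells of equal probability under $F$, and let $\mu(G)$ be the vector of cell
probabilities under $G$. Let $T(G)=\mu(G)'Z\mu(G)$ with
\[
Z=(Y+Y')/2+\rho\,(\theta I+\xi\one'+\one\xi'+\zeta\one\one').
\]
Here $\rho$ is a large constant, $\one$ is a vector of ones, and $\theta$, $\zeta$ and the
entries of the matrix $Y$ and the vector $\xi$ are independent standard normal. With
$\Pi=I-\one\one'/K$ we have $\tau_2^2=4K^{-2}\|\Pi Z\Pi\|^2$, so
\begin{equation}
E\tau_2^2\le2+4\rho^2/K.
\label{6.2}
\end{equation}
For a fixed symmetric matrix $\Delta$, the variance of $\langle Z,\Delta\rangle$ is
\[
Q(\Delta)=\|\Delta\|^2+\rho^2\{(\tr\Delta)^2+4|\Delta\one|^2+(\one'\Delta\one)^2\}.
\]

With probability tending to one as $K\to\infty$, the sample falls in $n$ different cells. Let
$z$ be the indicator vector of these cells. Then $U=\langle Z,M\rangle$, where
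$M=a(zz'-\diag z)$ and $a=1/\{n(n-1)\}$. An evaluation reveals
$\langle Z,\mu(G)\mu(G)'\rangle$. So the conditional variance of $U$, given all that the
procedure has seen, is $Q(W-M)$ for some symmetric $W$ of rank at most $m$. We claim that for
every such $W$,
\begin{equation}
Q(W-M)\ge\frac1{n^2}\Big(\frac1{m-1}-\frac1{n-1}\Big)-O(1/\rho),
\label{6.3}
\end{equation}
uniformly in $K$.

We may assume that $Q(W-M)\le1$. Then $\tr W$, $|W\one-z/n|$ and $\one'W\one-1$ are all
$O(1/\rho)$. Put
\[
M_0=zz'/n^2-M,\qquad W_0=W\one\one'W/(\one'W\one)-W.
\]
The matrix $M_0$ has $n-1$ eigenvalues equal to $a$, and the rest are zero. The matrix $W_0$
annihilates $\one$ and the null space of $W$, so its rank is at most $m-1$. Also $W_0-M_0$
differs from $M-W$ by a matrix of rank at most two and norm $O(1/\rho)$.

Order the eigenvalues decreasingly, and let $d_i$ be the $i$th eigenvalue of $W_0$ minus that of
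$M_0$. Then $d_i\le-a$ for $m\le i<n$, and $d_i\le0$ for $i\ge n$. Also $\sum d_i=O(1/\rho)$.
Therefore $\sum_{i<m}d_i\ge(n-m)a-O(1/\rho)$. By the inequality of Hoffman and Wielandt (1953),
\[
\|W_0-M_0\|^2\ge\sum d_i^2\ge(n-m)a^2+\frac{(n-m)^2a^2}{m-1}-O(1/\rho).
\]
The right hand side is that of (\ref{6.3}), and the claim follows. Now average (\ref{6.1}) over
$Z$ and use (\ref{6.2}) and (\ref{6.3}). Letting $K\to\infty$ and then $\rho\to\infty$ gives
\[
\gamma\ge\frac n{n-1}+\frac1{m-1}-\frac1{n-1}=\frac m{m-1}.
\]

For the last assertion we compute $J$, with $g=m$, from $m$ evaluations. Let $\Phi$ be the
$m\times m$ matrix of integrals of $f$ against products of the groups' empirical distributions.
Then $J=\langle\Phi,W\rangle$ with $W=(\one\one'-I)/\{m(m-1)\}$. An evaluation at the mixture of
the groups with weights $w$ gives $\langle\Phi,ww'\rangle$. So it is enough to write
$W=\sum_{i=1}^mb_iw_iw_i'$ with real $b_i$ and positive vectors $w_i$.

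Such a decomposition holds for any basis $w_1,\ldots,w_m$ that is orthogonal for the form
$x'W^{-1}y$. This form has signature $(1,m-1)$, and it has the positive null vector
\[
w=\big(2(m-1)/(m-2),1,\ldots,1\big)'.
\]
Start from any orthogonal basis. Choose a null vector $\widetilde w$ that is not parallel to $w$
and is orthogonal to no member of the basis. Apply the isometry that multiplies $w$ by $t$,
multiplies $\widetilde w$ by $1/t$, and fixes the vectors orthogonal to both. As $t\to\infty$
each basis vector, suitably rescaled, tends to $w$. So all are positive for large $t$.
\end{proof}

\section{Examples}

\begin{example}
Take $p=4$, the highest order written out by Withers and Nadarajah (2010). In their notation
(\ref{3.1}) begins
\[
\hT=T-\frac{T(1^2)}{2(n-1)}+\frac{T(1^3)}{3(n-1)_2}
+\frac{n\,T(1^21^2)-2\,T(1^4)}{8(n-1)_3}+\cdots
\]
at $\hF$. Their $T_{n4}$ contains the triple sum $T(1^21^21^2)$. Computing the single and double
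sums in full and sampling $n^2$ triples reproduces $T_{n4}(\hF)$ with root mean square error
$O(n^{-4})$. By Theorem \ref{T5.3}, order $n^2$ queries are necessary, even for adaptive
procedures.

If $T$ is a function of a fixed number of means, these sums factor into sample moments and
$O(n)$ operations suffice. The functionals in Theorem \ref{T5.1} are functions of $jK$ means,
where $K$ grows with the budget.
\end{example}

\begin{example}
Let $\cB S(G)$ be the mean of $S$ at the empirical distribution of a sample of size $n$ from
$G$. With unlimited simulation, the bootstrap iterated $p-1$ times gives
\[
T^*=\sum_{i=0}^{p-1}(I-\cB)^iT(\hF).
\]
We show that $E_F(T^*-U)^2\le Cn^{-2p}$ for $T\in\cT$. By Theorem \ref{T3.1}, Theorem
\ref{T5.3}(b) then holds with $T^*$ in place of $T_{np}(\hF)$.

Write $T=P+R$ as in the proof of Theorem \ref{T3.1}. The operator $\cB$ takes a polynomial of
degree $q$ with kernel $f$ to one whose kernel is within $C\sup|f|/n$ of $f$. This is because
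only a fraction $O(1/n)$ of index tuples contain a tie. The contribution of $P$ to $T^*$ is a
symmetric statistic with mean $P-(I-\cB)^pP$ under every distribution. It is therefore the
$U$-statistic of that polynomial, and so is within $Cn^{-p}$ of $U$.

Next, $\cB^iR(\hF)=E^*R(\sum_a w_a\delta_{X_a})$, where the weights $w$ of the $i$th resample are
independent of the sample. Put $\omega=\sum_a w_a^2$. Lemma A applied to $R^2$ gives
$E_F\{\cB^iR(\hF)\}^2\le CE\omega^{2p}$. Now draw $2p$ pairs at random, with replacement, from
the $i$th resample. Then $E\omega^{2p}$ is the probability that the two members of each pair
descend from the same sample index. For this, $4p$ lines of descent must merge into at most $2p$
during $i+1$ rounds of uniform choices among $n$ indices. The probability is $O(n^{-2p})$, as
required.
\end{example}

\begin{example}
An explicit formula for $T$ need not make the cost linear. Let $f(x,y)$ be the adjacency
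function of a graph on $\{1,\ldots,n\}$, and let $T(G)=(\int f\,dG^2)^k$. Each evaluation at a
reweighted sample takes $O(n^2)$ operations. For the sample $X_i=i$, the $U$-statistic of $T$ is
$2^kk!/(n)_{2k}$ times the number of matchings with $k$ edges. Take $p=2k+1$. By Theorem
\ref{T3.1}, computing $T_{np}(\hF)$ to within $n^{-p}$ determines that number once $n$ is large.

Curticapean and Marx (2014, Theorem 1.2) show that, under the exponential time hypothesis, such
matchings cannot be counted in time $b(k)\,n^{o(k/\log k)}$ for any computable $b$. So under that
hypothesis no deterministic algorithm computes $T_{np}(\hF)$ to this accuracy, for these
functionals, in time $b(p)\,n^{o(p/\log p)}$.
\end{example}

\section*{Appendix A}

Here, we bound a Taylor remainder at a weighted empirical distribution. A direct bound is not
available, since $\hF$ need not be near $F$ in total variation. For equal weights, bounds of
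this kind underlie the expansions of Chassagneux {\it et al.} (2022).

\begin{lemmaA}
Let $v\ge1$. Suppose that the derivatives of $S$ of orders $0,\ldots,v-1$ vanish at $F$. Let
$\hF_w=\sum w_i\delta_{X_i}$ for fixed probability weights $w_i$, and let $\omega=\sum w_i^2$.
Then
\[
|E_FS(\hF_w)|\le C_v\|S\|_{2v}\,\omega^{v/2}.
\]
In particular $|E_FS(\hF)|\le C_v\|S\|_{2v}\,n^{-v/2}$.
\end{lemmaA}

\begin{proof}
Put $\nu_i=\delta_{X_i}-F$ and $G_t=F+t(\hF_w-F)$. By Taylor's theorem,
\[
S(\hF_w)=\int_0^1\frac{(1-t)^{v-1}}{(v-1)!}\sum_{i_1,\ldots,i_v}
w_{i_1}\cdots w_{i_v}\,S_{G_t}[\nu_{i_1},\ldots,\nu_{i_v}]\,dt.
\]
Fix $t$ and a tuple of indices, and let $I$ be the set of indices that occur in it exactly once.
For $J\subset I$, form $G_t^J$ from $G_t$ by replacing $X_i$ with an independent copy $X_i'$ for
each $i\in J$. If $i\in J$, then $X_i$ enters $S_{G_t^J}[\nu_{i_1},\ldots,\nu_{i_v}]$ only
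through one argument $\nu_i$. So this has mean zero unless $J$ is empty, and
\[
E\,S_{G_t}[\nu_{i_1},\ldots,\nu_{i_v}]
=E\sum_{J\subset I}(-1)^{|J|}S_{G_t^J}[\nu_{i_1},\ldots,\nu_{i_v}].
\]
The sum is a mixed difference of order $|I|\le v$ with steps
$tw_i(\delta_{X_i'}-\delta_{X_i})$. It is bounded by $4^v\|S\|_{2v}\prod_{i\in I}w_i$.

Finally, sum over the tuples with a given pattern of ties. An index that occurs once contributes
at most $\sum w_i^2=\omega\le\omega^{1/2}$. An index that occurs $b\ge2$ times contributes at
most $\sum w_i^b\le\omega^{b/2}$. The product is at most $\omega^{v/2}$.
\end{proof}

\section*{Appendix B}

Here, we give a quantitative form of the completeness of the order statistics.

\begin{lemmaB}
Let $D(x_1,\ldots,x_n)$ be symmetric, and let $0<\beta\le1$. Suppose that $E_G|D|\le1$ and
$|E_GD|\le\beta$ for all $G$. If $1\le k<v<n$, then for all $F$ and $x_1,\ldots,x_k$,
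\[
\Big|\int D\,d(\delta_{x_1}-F)\cdots d(\delta_{x_k}-F)\,dF^{n-k}\Big|\le C_v\,\beta^{1-k/v}.
\]
\end{lemmaB}

\begin{proof}
For $t\in[0,1]^k$ put $G_t=F+n^{-1}\sum_it_i(\delta_{x_i}-F)$ and $\phi(t)=E_{G_t}D$. Then
$\phi$ is a polynomial with $|\phi|\le\beta$. The integral in the lemma equals
$\{n^k/(n)_k\}\,\partial_1\cdots\partial_k\phi(0)$.

A partial derivative of $\phi$ of order $v$ is a sum of $2^v$ terms
\[
\pm(n)_v\,n^{-v}\int D\,dH_1\cdots dH_v\,dG_t^{n-v},
\]
where each $H_u$ is $F$ or a point mass. Let $H=(1-v/n)G_t+n^{-1}\sum_uH_u$. Expand $H^n$ and
keep the terms in which each $H_u$ occurs exactly once. This gives
\[
1\ge E_H|D|\ge(n)_v\,n^{-v}(1-v/n)^{n-v}\int|D|\,dH_1\cdots dH_v\,dG_t^{n-v}.
\]
Since $(1-v/n)^{n-v}\ge e^{-v}$, the derivatives of order $v$ are bounded by $(2e)^v$. Now apply
(\ref{2.3}) with $q=v-1$ and $h=\beta^{1/v}/q$. We obtain
\[
|\partial_1\cdots\partial_k\phi(0)|\le C_v(\beta h^{-k}+h^{v-k})\le C_v\,\beta^{1-k/v}.
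\qedhere
\]
\end{proof}

In Theorem \ref{T3.2} the lemma is applied to a constant multiple of $\overline D$, with $\beta$
of order $n^{-p}$ and a fixed $v>\max(2p,\,2p^2/\delta)$.

\end{document}
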